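\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Spanning Forest Characterization for Budget-Constrained Total Variation-Regularized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang showed that the basic solutions of a total variation-regularized linear program with a budget constraint are described by rooted spanning forests of the underlying graph. We give a shorter proof of this theorem. The idea is to raise one nonbasic variable at a time: raising an edge variable rules out cycles, and raising a vertex variable rules out a second root. The proof uses no counting, no sums of columns, and no results about network matrices. It allows weights of any sign, can be reversed to give the converse, and extends to several budgets.
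\end{abstract}

\section{Introduction}

The subject of this paper is the optimization problem
\begin{equation}\label{eq:original}
\begin{aligned}
\min_{x} \qquad &\sum_{v \in V} c_v x_v + \alpha\sum_{uv \in E}|x_u - x_v| \\
\text{s.t.} \qquad &\sum_{v\in V}h_v x_v \le \Delta, \qquad x\in [0,1]^{V}.
\end{aligned}
\end{equation}
Here $G=(V,E)$ is a finite simple graph with a direction chosen on each edge, $c,h\in\mathbb{R}^V$, and $\alpha\ge 0$. The sum over edges is a graph version of the total variation regularizer of \cite{rof}, and the inequality is called the budget constraint. We assume nothing about the signs of the weights $h_v$ or the connectivity of $G$.

Following \cite{yang}, we write each difference $x_u-x_v$ in terms of two nonnegative variables, give these variables costs $d_{uv}$ and $d_{vu}$, and add a slack $s$ to the budget. The result is the linear program
\begin{equation}\label{eq:lp}
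\begin{aligned}
\min_{x,a,s} \qquad &\sum_{v \in V} c_v x_v + \sum_{uv \in E}(d_{uv}a_{uv} + d_{vu} a_{vu}) \\
\text{s.t.} \qquad & x_u - x_v = a_{uv} - a_{vu}, \quad uv \in E,\\
&h^Tx + s = \Delta,\\
& x\in[0,1]^V,\quad a\ge 0,\quad s \ge 0.
\end{aligned}
\end{equation}
Let $A$ be the matrix of its equality constraints and $\mathcal{P}$ its feasible polyhedron.

The main theorem of \cite{yang}, Proposition~1 there, says that the nonbasic variables of \eqref{eq:lp} trace out a spanning forest. Every tree has one root, except that a single tree has none when $s$ is nonbasic. The simplex algorithm of that paper is built on this description. We show that the theorem can be read directly off the equations, because the nonbasic variables can be given any values we like.

\paragraph{Related Work.}
The only earlier proof of the theorem that we know is Yang's \cite{yang}. It uses the independence of the basic columns to limit the number of components without a root, and then obtains the forest structure by counting variables and edges. Before that, Manns and Severitt \cite{ms} proved that the vertices of a related polyhedron have at most one fractional component. Their result concerns points and does not describe bases. Both arguments shift $x$ by a constant on a component, and we borrow this device in the last step of our proof. Indicator vectors of components also describe the null spaces arising in the fused lasso \cite{tt}, and indicator vectors of connected sets describe the Graver basis of the problem without a budget \cite{ylb}.

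The link between spanning trees and extreme flows or potentials is classical \cite{rock}. For flows with one side constraint, a basis consists of a tree and an extra edge closing a cycle of nonzero weight; see \cite{hkt} and its references. For several side constraints, Chen and Saigal \cite{cs} use a small working basis, of which the matrix in Section~\ref{sec:several} is an analog. Our one tool, raising a nonbasic variable, is the textbook notion of a basic direction \cite[Section~3.1]{bt}. Our contribution is to use these directions to obtain the forest, whereas \cite{yang} computes them once the forest is known.

\paragraph{Terminology and Notation.}
Paths, cycles, and components ignore the directions of edges. The equation of an edge $uv$ is unchanged when $u$ and $v$ are exchanged. For $S\subset V$, we write $\chi_S$ for its indicator vector and $h(S)$ for $\sum_{v\in S}h_v$.

A \textbf{basis} is a set $B$ of variables whose columns form a square invertible submatrix $A_B$ of $A$. The variables in $B$ are basic, and those in its complement $N$ are nonbasic. A \textbf{basic solution} is obtained by putting each nonbasic variable at one of its bounds and solving the equations for the others.

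\paragraph{Outline of Paper.}
Section~\ref{sec:polyhedron} contains the proof of the theorem, followed by its converse and its consequences for $\mathcal{P}$. Section~\ref{sec:several} applies the same argument to several budgets, and Section~\ref{sec:conclusion} concludes.

\section{Polyhedral Structure of $\mathcal{P}$}\label{sec:polyhedron}

A \textbf{direction} is a real vector $z=(x,a,s)$, subject to no bounds, with $Az=0$. That is,
\begin{equation}\label{eq:direction}
x_u-x_v=a_{uv}-a_{vu}\quad (uv\in E),\qquad s=-h^Tx.
\end{equation}
For a basis $B$, the system $Az=0$ is equivalent to $z_B=-A_B^{-1}A_Nz_N$. In words,
\begin{equation}\label{eq:free}
\text{\emph{every choice of values for the nonbasic variables extends to exactly one direction.}}\tag{$*$}
\end{equation}
To \textbf{raise} a nonbasic variable is to take the direction in which it equals $1$ and all other nonbasic variables equal $0$.

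\begin{proposition}[Yang {\cite[Proposition 1]{yang}}]\label{prop:main}
Fix a basic solution of \eqref{eq:lp} together with its basis. Call $v\in V$ a root if $x_v$ is nonbasic. Let $E^+$ and $E^-$ be the sets of edges $uv\in E$ for which $a_{uv}$, respectively $a_{vu}$, is nonbasic. Put $E_{NB}=E^+\cap E^-$ and $G_{NB}=(V,E_{NB})$. Then:
\begin{enumerate}
\item $E^+\cup E^-=E$.
\item If $s$ is basic, every component of $G_{NB}$ has exactly one root. If $s$ is nonbasic, the same holds for all components but one, and that component $S$ has no root and satisfies $h(S)\neq 0$.
\item Every component of $G_{NB}$ is a tree.
\end{enumerate}
\end{proposition}

\begin{proof}
The columns of $a_{uv}$ and $a_{vu}$ are opposite, so at most one of the two is basic. This is statement~1.

\emph{Cycles.} For $uv\in E_{NB}$, raise $a_{uv}$. By \eqref{eq:direction}, $x$ changes across $uv$ and across no other edge of $G_{NB}$. So $uv$ lies on no cycle of $G_{NB}$, which is statement~3.

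\emph{Roots.} For a root $r$, raise $x_r$. By \eqref{eq:direction}, $x$ equals $1$ on the whole component of $r$. Since $x$ equals $0$ at every other root, no component has two roots.

\emph{Rootless components.} Let $S_1,\dots,S_q$ be the components with no root, and consider the directions in which all nonbasic vertex and edge variables are $0$. In these, $x$ is constant on components and vanishes at roots, so
\begin{equation}\label{eq:param}
x=\sum_{i=1}^q t_i\,\chi_{S_i},\qquad s=-\sum_{i=1}^q t_i\,h(S_i)
\end{equation}
for some $t\in\mathbb{R}^q$. Every $t$ gives exactly one such direction, because the equation of an edge in $E_{NB}$ reads $0=0$ and the equation of any other edge determines that edge's one basic variable.

Now apply \eqref{eq:free}. If $s$ is basic, there is only one such direction, so $q=0$. If $s$ is nonbasic, there is exactly one for each value of $s$. The linear map $t\mapsto s$ is then a bijection from $\mathbb{R}^q$ to $\mathbb{R}$, so $q=1$ and $h(S_1)\ne0$. This completes statement~2.
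\end{proof}

Statement~1 is proved as in \cite{yang}, and the savings are in the other two. The original proof sums the columns of a rootless component and cancels the boundary terms. It then finds a linear dependence in each of three cases: $s$ is basic, $s$ is nonbasic and the component has weight zero, or $s$ is nonbasic and two such components have nonzero weight. Finally, for each status of $s$, it counts the nonbasic variables and compares the total with the least number of edges in a graph with a given number of components. The absence of cycles and the uniqueness of roots emerge only from equality in this count.

In the proof above, each of those two facts is immediate from \eqref{eq:free} and depends on no other step. The map $t\mapsto s$ then gives the existence, uniqueness, and nonzero weight of the rootless tree at once, so the count is never needed.

Read in reverse, the argument shows that the three statements characterize bases. This is not part of Proposition~1 of \cite{yang}, although that paper also passes from forests to bases when it discusses degeneracy.

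\begin{proposition}\label{prop:converse}
If a division of the variables of \eqref{eq:lp} into a basic set $B$ and a nonbasic set $N$ satisfies statements 1--3 of Proposition~\ref{prop:main}, then $B$ is a basis.
\end{proposition}

\begin{proof}
Choose values for the variables in $N$ and solve \eqref{eq:direction}. The equations of $E_{NB}$ prescribe the differences of $x$ along a forest, so they determine $x$ up to one free additive constant per tree. On a rooted tree, the value at the root fixes this constant. The budget equation then determines $s$ if $s$ is basic. Otherwise it determines the constant on the rootless tree $S$, since $h(S)\neq0$. Each edge outside $E_{NB}$ determines its one basic variable. Thus \eqref{eq:free} holds.

Uniqueness in \eqref{eq:free} says that the columns of $A_B$ are independent, and existence says that they span the other columns of $A$. The columns of $s$ and of $a_{vu}$, $uv\in E$, form an identity matrix, so $A$ has full row rank. Hence $A_B$ is square and invertible.
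\end{proof}

It remains to orient the edges outside the forest. We point such an edge from $u$ to $v$ when $a_{uv}$ is its basic variable. The next statement recovers Propositions~2 and~3 of \cite{yang}, by essentially the reasoning given there.

\begin{proposition}\label{prop:vertices}
A basic solution $(x,a,s)$ is feasible if and only if $x\in[0,1]^V$, $h^Tx\le\Delta$, and $x_u\ge x_v$ whenever an edge outside the forest points from $u$ to $v$. At a vertex of $\mathcal{P}$, the fractional entries of $x$, if any, are all equal and induce a connected subgraph of $G$.
\end{proposition}

\begin{proof}
If $a_{uv}$ is basic, then $a_{vu}=0$ and $a_{uv}=x_u-x_v$. The listed conditions are therefore exactly the bounds in \eqref{eq:lp}. Since $A$ has full row rank, every vertex of $\mathcal{P}$ is a basic solution. There $x$ is constant on each tree and equals $0$ or $1$ at each root. So the set of fractional entries is either empty or the vertex set of the rootless tree.
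\end{proof}

\section{Several Budget Constraints}\label{sec:several}

In this section, we replace the budget equation of \eqref{eq:lp} by $m$ equations
\begin{equation}\label{eq:several}
(h^j)^Tx+s_j=\Delta_j,\qquad s_j\ge0,\qquad j=1,\dots,m.
\end{equation}
Given a division of the variables into basic and nonbasic ones, we define $G_{NB}$, the roots, and the rootless components $S_1,\dots,S_q$ as before. Let $J$ be the set of indices $j$ with $s_j$ nonbasic, and let $M$ be the $|J|\times q$ matrix with entries $M_{ji}=h^j(S_i)$. We regard the $0\times0$ matrix as invertible.

\begin{proposition}\label{prop:several}
With the budgets \eqref{eq:several}, the basic variables form a basis if and only if $E^+\cup E^-=E$, the graph $G_{NB}$ is a forest with at most one root in each tree, and $M$ is square and invertible.
\end{proposition}

\begin{proof}
Suppose they form a basis. The arguments for statement~1, cycles, and roots in Proposition~\ref{prop:main} did not use the budget equation, so they still apply. The directions in which all nonbasic vertex and edge variables vanish are again parametrized by $t\in\mathbb{R}^q$, now with $(s_j)_{j\in J}=-Mt$. By \eqref{eq:free}, this map is a bijection from $\mathbb{R}^q$ to $\mathbb{R}^J$.

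Conversely, suppose the conditions hold, and choose values for the nonbasic variables. The forest and its roots determine $x$ up to a free constant on each $S_i$. The budget equations indexed by $J$ determine these constants, because $M$ is invertible. Each remaining equation determines its own basic slack or edge variable. So \eqref{eq:free} holds, and since the constraint matrix still has full row rank, we conclude as in Proposition~\ref{prop:converse}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived Yang's description of the basic solutions of \eqref{eq:lp} from the fact that nonbasic variables are free coordinates on the space of directions. A cycle or a second root would prevent one of them from moving alone, and each rootless tree is a degree of freedom that must be matched by a nonbasic slack. The proof does not affect the algorithm of \cite{yang} or its running time. A natural question for further work is whether the speedups reported there persist for a few budgets, with the matrix $M$ maintained alongside the forest.

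\end{document}
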